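\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}

\title{Offline Active Learning on Graphs without a Bias Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline active learning on a graph when the signal is a low-pass filtered linear function $\X\beta$ of $p$ node covariates and the cutoff frequency is unknown. The generalization bound of Wu and Yuan, like the sharper bounds known for active linear regression, contains an approximation bias that does not decrease with the label budget $\B$. We remove this bias under the same assumptions. On every graph with $n$ nodes, a polynomial-time method attains squared error
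$\mathcal{O}\big(((p+\log\log\B)\,n\sigma^2+p\|\X\beta\|^2)/\B\big)$
for sub-Gaussian noise of level $\sigma$, and loses only logarithmic factors when the noise merely has finite variance. The sub-Gaussian rate is minimax optimal in the worst case over graphs. In contrast, every estimator that is linear in the labels, including weighted least squares on any subspace with any sampling rule, has worst-case rate no better than $\B^{-1/2}$. The method may choose the most informative of arbitrarily many candidate nodes at each step, and its guarantee holds for every outcome of the selection at the cost of a factor $\log^2n$ in the signal term.
\end{abstract}

\section{Introduction}

Network data often come with covariates for every node but responses for very few. When annotation has to be ordered in one batch, the learner must decide which nodes to label before it has seen any response. In particular, it must decide without knowing how smooth the responses are.

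Once a linear model is fixed, this problem is well understood. Optimal design \cite{Puk} treats correctly specified models, and graph sampling theory \cite{GAO,CVSK} treats exactly or approximately bandlimited signals without covariates. For a possibly misspecified model of dimension $r$, Chen and Price \cite{CP} come within a factor $1+\mathcal{O}(r/\B)$ of the best fit using $\B$ labels. Chkifa and Dolbeault \cite{CD} obtain the factor $1+(1+o(1))r/\B$ in expectation as $\B/r\to\infty$, and volume sampling gives unbiased estimators \cite{DWH}.

Wu and Yuan \cite{WY} brought this approach to graphs with covariates. They assume that the signal $\f$ is the projection of some $\X\beta$ onto the first $d_0$ Laplacian eigenvectors. Their algorithm fixes a spectral dimension $d$, repeatedly queries the most informative of $m$ random candidates, and fits a model of dimension $r_d$ by weighted least squares. Let $b_d$ be the energy of $\f$ above the $d$th frequency. Their main result \cite[Theorem 4.2]{WY}, whose proof takes $d\le d_0$, states for $r_dt\le\B$ that
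\begin{equation}\label{old}
\E_Y\|\hat\f-\f\|^2\le \frac{C\,r_d\,t}{\B}\,(n\sigma^2+b_d)+b_d
\qquad\text{with probability at least }1-\frac{2m}{t}.
\end{equation}
The last term is a floor that no budget lowers. It is shared by all the fixed-model results above, whatever their constants. It vanishes for $d=d_0$, but $d_0$ is unknown. Taking $d$ large is no remedy, because the model spaces for different $d$ are in general not nested.

Work on designs for several models does not close this gap. Joint selection of samples and models is studied in \cite{SR,FL}, without a rate for this family on general graphs. Huang et al.\ \cite{HLST} fit several given models from a shared sample, but their guarantee does not identify the best one. The bounds of Adcock, Cardenas and Dexter \cite{ACD} for unions of subspaces scale with the total leverage of the set of differences of model elements. Here that set contains individual eigenvectors, so its total leverage can be of order $n$.

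We show that the floor can nevertheless be removed. For sub-Gaussian noise, Theorem \ref{main} replaces \eqref{old} by
\begin{equation}\label{new}
\E_Y\|\hat\f-\f\|^2\le \frac{C}{\B}\Big(\big(p+\log(2+\Gamma)\big)\,n\sigma^2+t\,\Gamma^{(d)}\,b_d\Big)
\end{equation}
with probability at least $1-m/t$, and with probability one when $t\ge\log^2n$. The quantities $\Gamma$ and $\Gamma^{(d)}$ are computable before labeling, and for Gaussian covariates their means are $\mathcal{O}(p\log n)$ on every graph. We also prove a version in which only $p$ appears, versions under exactly the assumptions of \cite{WY}, an oracle inequality for arbitrary signals, and matching lower bounds. One of the lower bounds shows that no improvement of the sampling rule or of the subspace in \cite{WY,CP,CD,DWH} can reach the rate $1/\B$.

The method has three steps. We first compress the models of all bandwidths into one space of dimension $\mathcal{O}(\B)$. We then query nodes so as to impute a response at every node, with noise that is small in every direction. Finally we choose the bandwidth from the imputed responses.

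Several ingredients are borrowed. The compression adapts the thresholding of residual directions in matrix sketching and online PCA \cite{Lib,KL}, and $\Gamma$ is a sum of online leverage scores \cite{CMP}. The sampler uses the barrier method of \cite{BSS} with the dimension-free upper potential of \cite{CDKU}, the randomization of \cite{CD} and the candidate sets of \cite{WY}; we add a cap on the total weight of each node. The last step uses penalized least squares \cite{BM}, the orthogonality of recursive residuals \cite{BDE}, and the classical dyadic decomposition of Rademacher and Menshov.

\section{Preliminaries}

Let $\mathbf{G}$ be a connected, undirected, weighted graph on $n$ nodes, with covariate matrix $\X\in\R^{n\times p}$. Let $U_1,\dots,U_n$ be orthonormal eigenvectors of its normalized Laplacian $\mathcal L$, in order of nondecreasing eigenvalue. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $N^+$ for the pseudoinverse, and $P_\W$ for the orthogonal projection onto a subspace $\W$. The letters $C,c$ denote positive absolute constants.

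\subsection{Filtered covariates}
For $0\le k\le n$, let $P_k$ be the projection onto $\Span\{U_1,\dots,U_k\}$. The model space of \cite{WY} with $k$ frequencies is
\[
\Hs_k=\{P_k\X\beta:\beta\in\R^p\}.
\]
Let $\Pi_k$ be the projection onto $\Hs_k$ and $r_k=\dim\Hs_k$. Put $z_j=\X^TU_j$ and $G_k=\sum_{j\le k}z_jz_j^T=\X^TP_k\X$, so that $r_k=\operatorname{rank}G_k$. Define
\[
\Gamma_k=\sum_{j\le k}z_j^TG_j^+z_j,\qquad \Gamma=\Gamma_n,\qquad
\Gamma^{(d)}=\sum_{j>d}z_j^T(G_j-G_d)^+z_j .
\]
Each summand lies in $[0,1]$, and $\Gamma^{(0)}=\Gamma$. We use two standard facts:
\begin{align}
x^T(N')^+x&\le x^TN^+x &&\text{if }0\preceq N\preceq N'\text{ and }x\in\operatorname{range}N,\label{mono}\\
z_j^TG_j^{-1}z_j&=1-\frac{\det G_{j-1}}{\det G_j}\le\log\frac{\det G_j}{\det G_{j-1}}&&\text{if }G_{j-1}\succ0.\label{logdet}
\end{align}

To see the typical size of $\Gamma^{(d)}$, suppose that $z_j=\theta_jg_j$ with constants $\theta_1\ge\theta_2\ge\dots>0$ and exchangeable vectors $g_j$. This covers independent, identically distributed centered Gaussian rows of $\X$ on any graph, as well as their smoothed versions. By \eqref{mono} and exchangeability, the $j$th summand has mean at most $p/(j-d)$. Hence $\E\,\Gamma^{(d)}\le p(1+\log n)$. In all theorems below $\X$ is fixed and arbitrary.

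\subsection{Offline active learning}
Each node has one response $Y_i=\f(i)+\xi_i$, so querying a node twice gives nothing new. An \emph{offline method} draws a set $\mathcal S$ of at most $\B$ nodes without access to the responses, observes $(Y_i)_{i\in\mathcal S}$, and returns $\hat\f\in\R^n$. We write $\E_Y$ for expectation over the noise with the query stage held fixed, and $\E$ for expectation over both. The \emph{risk} is $\E\|\hat\f-\f\|^2$.

\section{Compressed Sequential Sampling}

Throughout, $40\le\B\le n$ and $q=\lfloor\B/40\rfloor$. The method takes a candidate set size $m\ge1$ and a spectral dimension $d$ with $r_d\le q$. The input $d$ is there for comparison with \eqref{old}, and $d=0$ is always allowed.

\subsection{A function space for all bandwidths}

The spaces $\Hs_0,\dots,\Hs_n$ can span $\R^n$ even when $p=1$. The next theorem shows that they all lie close to one small subspace.

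\begin{theorem}\label{compress}
Let $Z\in\R^{n\times p}$, and let $N_1\preceq\dots\preceq N_n$ be symmetric matrices with $N_k\succeq Z^TP_kZ$. Put $\gamma=\sum_jU_j^TZN_j^+Z^TU_j$ and $L=1+\lfloor\log_2n\rfloor$. One can construct a subspace $\W$ of dimension at most $q$ and a matrix $F$ with $\|F\|_F\le1$ such that, for all $k\ge1$ and all $\beta$,
\begin{enumerate}
\item[(a)] $\dist(P_kZ\beta,\W)^2\le(\gamma/q)\,\beta^TN_k\beta$;
\item[(b)] $P_kZ\beta=Fx$ for some $x$ with $\|x\|^2\le L^2\gamma\,\beta^TN_k\beta$.
\end{enumerate}
\end{theorem}

We apply the theorem twice. The choice $Z=\X$, $N_k=\X^T\X$ has $\gamma\le p$ and gives $(\W_1,F_1)$. The choice $Z=(I-P_d)\X$, $N_k=Z^TP_kZ$ has $\gamma=\Gamma^{(d)}$ and gives $(\W_2,F_2)$. From now on $F=[F_1,F_2]/\sqrt2$. Let $\W_3$ be spanned by $q$ leading eigenvectors of $FF^T$, and set
\begin{equation}\label{W}
\W=\Span\{U_1,\dots,U_q\}+\Hs_d+\W_1+\W_2+\W_3,\qquad \nu=\dim\W\le5q\le\B/8.
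\end{equation}

\subsection{Representative and informative node selection}

Let the columns of $V\in\R^{n\times\nu}$ be an orthonormal basis of $\W$, and let $v_i^T$ be the rows of $V$. Let $h_i^T$ be the rows of $(I-P_\W)F$, and put $\Sigma=\sum_ih_ih_i^T$. Since $\W\supset\W_3$,
\begin{equation}\label{Sigma}
\sum_iv_iv_i^T=I,\qquad\Tr\Sigma\le1,\qquad\|\Sigma\|\le\frac1{q+1}\le\frac{40}\B.
\end{equation}
The sampler maintains node weights $w_i\ge0$. After $j$ steps, define
\[
K_j=\Big(\nu-\frac j4\Big)I+\sum_iw_iv_iv_i^T,\qquad Q_j=12(I+j\Sigma)-\sum_iw_ih_ih_i^T.
\]
At step $j$, put $\bar K=K_{j-1}-I/4$ and $\bar Q=Q_{j-1}+12\Sigma$, and compute
\begin{equation}\label{scores}
a_i=\frac{v_i^T\bar K^{-2}v_i}{\Tr\bar K^{-1}-1}-v_i^T\bar K^{-1}v_i,\qquad
a_i'=\frac{h_i^T\bar Q^{-1}\Sigma\bar Q^{-1}h_i}{\Tr[\Sigma(Q_{j-1}^{-1}-\bar Q^{-1})]}+h_i^T\bar Q^{-1}h_i ,
\end{equation}
with $a_i'=0$ if $\Sigma=0$. Call node $i$ \emph{admissible} if $w_i\le n$ and $a_i\ge a_i'+1/(2n)$.

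Admissibility enforces representativeness. Among admissible candidates we may maximize any informativeness score $\Delta_i$ that does not use the responses, such as the bandwidth gain of \cite{WY}. The score may depend on the earlier selections.

\subsection{Query algorithm and signal recovery}

\begin{algorithm}[h]
\caption{Compressed sampling}\label{alg}
\begin{algorithmic}
\Require $\mathbf G$, $\X$, $\B$, $d$, $m$, and a score $\Delta$.
\State \textbf{Initialization}: Build $\W$ as in \eqref{W} and set $w=0$.
\For{$j=1,\dots,\B$}
\State \textbf{Step 1}: Compute \eqref{scores} and find the admissible nodes.
\State \textbf{Step 2}: Draw $m$ admissible nodes independently, with probabilities proportional to $a_i$.
\State \textbf{Step 3}: Take a candidate $i$ with largest $\Delta_i$ and increase $w_i$ by $1/a_i$.
\EndFor
\State \textbf{Query}: Label $\mathcal S=\{i:w_i>0\}$.
\State \textbf{Output}: $\tilde Y=MY$, where $M=V(V^T\Omega V)^{-1}V^T\Omega$ and $\Omega=\operatorname{diag}(w)$.
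\end{algorithmic}
\end{algorithm}

The output $\tilde Y$ is the weighted least squares fit in $\W$, and it uses only the queried labels. It is too noisy to be the final estimate, so we treat it as a vector of imputed responses. For $\tau\ge0$, define
\begin{equation}\label{est}
\hat\f_\tau=P_{\hat k}\X\hat\beta,\qquad(\hat k,\hat\beta)\in\operatorname*{argmin}_{0\le k\le n,\ \beta\in\R^p}\ \|\tilde Y-P_k\X\beta\|^2+\tau\|\X\beta\|^2 .
\end{equation}
We use $\tau=0$ and $\tau=1/\B$. Neither estimator needs the bandwidth, the noise level or the size of the signal.

\subsection{Computational complexity}
After discarding redundant covariates, $p\le n$. The full eigendecomposition, the construction of $\W$ and $FF^T$, and the $n+1$ regressions in \eqref{est} take $\mathcal{O}(pn^3)$ arithmetic operations. Replacing $F$ by the square matrix $(FF^T)^{1/2}$ preserves all the properties we use, and each sampling step then costs $\mathcal{O}(n^3+m)$, apart from evaluating $\Delta$. For $p\le\B$ the total is of the same order as the $\mathcal{O}(\B n^3)$ cost of the basic algorithm in \cite{WY}.

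\section{Theoretical Analysis}

We first analyze the query stage, then bound the generalization error, and finally show that the bounds cannot be improved. Define $\Theta(k,\beta)$ as the smallest of the following numbers that applies:
\[
p\|\X\beta\|^2\ \ (\text{for all }k),\qquad\Gamma^{(d)}\|(P_k-P_d)\X\beta\|^2\ \ (\text{for }k\ge d),\qquad0\ \ (\text{for }k\le q).
\]

\begin{theorem}\label{query}
Algorithm \ref{alg} is well defined. For every $m$ and every score:
\begin{enumerate}
\item[(a)] Every outcome satisfies $\|M\|^2\le24n/\B$.
\item[(b)] Every outcome satisfies $\|(M-I)P_k\X\beta\|^2\le C\,\Theta(k,\beta)\log^2n/\B$ for all $k$ and $\beta$.
\item[(c)] For all $\f\in\R^n$, $k$ and $\beta$,
\[
\E\|M\f-\f\|^2\le9m\dist(\f,\W)^2\le Cm\big(\|\f-P_k\X\beta\|^2+\Theta(k,\beta)/\B\big).
\]
\end{enumerate}
\end{theorem}

Thus $\B$ labels act like a fully labeled graph with noise variance $24n\sigma^2/\B$ in each direction, up to a distortion whose squared norm is of order $1/\B$. The preference for informative nodes affects only the bound on the distortion.

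The first two assumptions below are those of \cite{WY}. The third is an optional strengthening of the second, which covers Gaussian noise and bounded responses such as class indicators.

\medskip\noindent\textbf{Assumption 1.} $\f=P_{d_0}\X\beta$ for some unknown $d_0$ and $\beta$.

\noindent\textbf{Assumption 2.} The $\xi_i$ are independent and centered, with variances at most $\sigma^2$, where $\sigma>0$.

\noindent\textbf{Assumption 3.} In addition, $\E e^{x\xi_i}\le e^{\sigma^2x^2/2}$ for all $i$ and all $x\in\R$.

\begin{theorem}[Main theorem]\label{main}
Let Assumptions 1 and 2 hold, let $b_d=\|(I-P_d)\f\|^2$, and let $t\ge1$. With probability at least $1-m/t$ over Algorithm \ref{alg}, and with probability one if $t\ge\log^2n$,
\begin{align}
\E_Y\|\hat\f_0-\f\|^2&\le\frac C\B\Big(\chi_0\,n\sigma^2+t\,\Gamma^{(d)}b_d\Big)\qquad\text{provided }d\le d_0,\label{rel}\\
\E_Y\|\hat\f_{1/\B}-\f\|^2&\le\frac C\B\Big(\chi_1\,n\sigma^2+t\,p\,\|\X\beta\|^2\Big),\label{abs}
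\end{align}
where $\chi_0=\big(\Gamma+\log(2+\|\f\|/\sigma)\big)\log^2n$ and $\chi_1=p\log^3n$. Under Assumption 3 one may take
\[
\chi_0=p+\log(2+\Gamma),\qquad\chi_1=p+\log\log\B .
\]
In both cases the risk satisfies the same bounds with $t=\min\{m,\log^2n\}$.
\end{theorem}

Compared with \eqref{old}, the additive $b_d$ has disappeared, the confidence parameter no longer multiplies the noise, and it never needs to exceed $\log^2n$, however large $m$ is. For the choice $d=p$ suggested in \cite{WY} when $p\le\B$, generic covariates have $r_d=p$. The price in \eqref{new} is then an additive $\log(2+\Gamma)$ in the noise term and the factor $\Gamma^{(d)}$ in place of $r_d$. Theorem \ref{lower} shows that both are necessary. Bound \eqref{abs} involves no property of the graph or the covariates other than $p$ and $\|\X\beta\|$.

Theorem \ref{main} is informative when $p$ is small compared with $\B$. The next result covers any $p$ and drops Assumption 1, but its estimator uses $\sigma$. Let
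\[
\kappa_k=1+r_k+\mathbf 1\{k\ne d\}\log(1+\Gamma_k).
\]
Let $\hat\f_{\rm pen}=\Pi_{\hat k}\tilde Y$, where $\hat k$ minimizes $\|\tilde Y-\Pi_k\tilde Y\|^2+96C_0\kappa_kn\sigma^2/\B$ and $C_0$ is the absolute constant of Lemma \ref{maximal}.

\begin{theorem}\label{oracle}
Let $\f\in\R^n$ be arbitrary. Under Assumptions 2 and 3,
\[
\E\|\hat\f_{\rm pen}-\f\|^2\le C\inf_{0\le k\le n,\ \beta}\Big\{m\|\f-P_k\X\beta\|^2+\frac{\kappa_kn\sigma^2+m\,\Theta(k,\beta)}\B\Big\}.
\]
Under Assumption 2 alone, $\E\|\Pi_d\tilde Y-\f\|^2\le10m\dist(\f,\Hs_d)^2+24r_dn\sigma^2/\B$.
\end{theorem}

Take $m=1$ and $r_d\ge1$. The term $k=d$ shows that $\hat\f_{\rm pen}$ is never worse than \eqref{old} by more than a constant factor. If $p\ge q$ and $z_1,\dots,z_q$ are linearly independent, the risk is also at most $C\min_{1\le k\le q}\{b_k+kn\sigma^2/\B\}$. One query set therefore attains the best bias--variance balance over all these spectral dimensions.

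\begin{theorem}\label{lower}
Let $n$ be a power of two, let $\max\{40,2p\}\le\B\le n/6$, and let the $\xi_i$ be independent $N(0,\sigma^2)$. In each case below there are a connected weighted graph and $\X\in\R^{n\times p}$ for which the stated lower bound holds for the largest risk over the stated signals satisfying Assumption 1.
\begin{enumerate}
\item[(a)] Let $2p\le\gamma\le\B$ and $R>0$. The instance has $\Gamma\le\gamma$, and over $\|\f\|\le R$ every offline method has risk at least
\[
c\min\Big\{R^2,\ \frac{(p+\log\gamma)\,n\sigma^2+\gamma R^2}\B\Big\}.
\]
\item[(b)] Let $R^2\ge n\sigma^2/\sqrt\B$. Over $\|\X\beta\|\le R$, every offline method has risk at least
\[
c\min\Big\{R^2,\ \frac{(p+\log\log\B)\,n\sigma^2+pR^2}\B\Big\}.
\]
\item[(c)] Over $\|\X\beta\|^2\le n\sigma^2$, every offline method whose output is linear in the labels, given the query stage, has risk at least $\frac1{32}\,n\sigma^2\sqrt{p/\B}$.
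\end{enumerate}
\end{theorem}

The zero estimator has risk at most $R^2$. Hence (a) and (b) match Theorem \ref{main} with $m=1$ and $d=0$ up to absolute constants, including the iterated logarithm. Part (c) applies to the estimators of \cite{WY,CP,CD,DWH}, with any subspace fixed before labeling. On large graphs they need $\Omega(p/\varepsilon^2)$ labels to guarantee error $\varepsilon n\sigma^2$ on this class. By \eqref{abs}, $\mathcal{O}((p+\log\log(1/\varepsilon))/\varepsilon)$ labels suffice for small $\varepsilon$.

\section{Conclusion}

In the signal model of Wu and Yuan, the bandwidth need not be chosen before the labels are collected. One offline query set removes the approximation bias and attains the minimax rate for sub-Gaussian noise. Optimality here means in the worst case over graphs, and particular graphs may be easier. We do not know whether the factor $\min\{m,\log^2n\}$, or the extra logarithms under Assumption 2 alone, can be reduced. The constants have not been optimized, and we report no experiments.

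\begin{thebibliography}{99}\small
\bibitem{ACD} B. Adcock, J. M. Cardenas and N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. arXiv:2306.00945, 2023.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 2001.
\bibitem{BDE} R. L. Brown, J. Durbin and J. M. Evans. Techniques for testing the constancy of regression relationships over time. \emph{J. Roy. Statist. Soc. B} 37, 1975.
\bibitem{CVSK} S. Chen, R. Varma, A. Singh and J. Kova\v{c}evi\'c. Signal recovery on graphs: Fundamental limits of sampling strategies. arXiv:1512.05405, 2015.
\bibitem{CP} X. Chen and E. Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
\bibitem{CD} A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.
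\bibitem{CDKU} A. Chkifa, M. Dolbeault, D. Krieg and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.
\bibitem{CMP} M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.
\bibitem{DWH} M. Derezi\'nski, M. K. Warmuth and D. Hsu. Leveraged volume sampling for linear regression. \emph{NeurIPS}, 2018.
\bibitem{FL} A. K. Fermin and C. Lude\~na. Probability bounds for active learning in the regression problem. arXiv:1212.4457, 2012.
\bibitem{GAO} A. Gadde, A. Anis and A. Ortega. Active semi-supervised learning using sampling theory for graph signals. \emph{KDD}, 2014.
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
\bibitem{HLST} S.-J. Huang, Y. Li, Y. Sun and Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. arXiv:2405.14121, 2024.
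\bibitem{KL} Z. Karnin and E. Liberty. Online PCA with spectral bounds. \emph{COLT}, 2015.
\bibitem{Lib} E. Liberty. Simple and deterministic matrix sketching. \emph{KDD}, 2013.
\bibitem{Puk} F. Pukelsheim. \emph{Optimal Design of Experiments}. SIAM, 2006.
\bibitem{SR} M. Sugiyama and N. Rubens. A batch ensemble approach to active learning with model selection. \emph{Neural Networks} 21, 2008.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WY} Y. Wu and Y. Yuan. Robust offline active learning on graphs. arXiv:2408.07941, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{compress}}

The proof uses only that the $U_j$ form an orthonormal basis. Put $y_j=Z^TU_j$, which lies in the range of $N_j$. If $\gamma=0$, then $Z=0$ and there is nothing to prove. Assume $\gamma>0$.

\emph{Part (a).} Start with $\W=\{0\}$ and go through $k=1,\dots,n$. At stage $k$ let $E=(P_k-P_\W)Z$. As long as $EN_k^+E^T$ has an eigenvalue larger than $\gamma/q$, add a corresponding unit eigenvector $u$ to $\W$ and recompute $E$. Since $u\in\operatorname{range}E$, it lies in the range of $P_k$ and is orthogonal to the previous $\W$. So $P_k-P_\W$ remains a projection, and
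\[
E^TE=Z^T(P_k-P_\W)Z\preceq N_k .
\]
In particular, the rows of $E$ lie in the range of $N_k$.

Consider the potential $\Phi=\Tr(N_k^+E^TE)\ge0$, which is zero before stage $1$. Passing from stage $k-1$ to stage $k$ adds $y_ky_k^T$ to $E^TE$ and replaces $N_{k-1}$ by $N_k$. By \eqref{mono}, this increases $\Phi$ by at most $y_k^TN_k^+y_k$, so the total increase is at most $\gamma$. Adding $u$ replaces $E$ by $(I-uu^T)E$ and decreases $\Phi$ by more than $\gamma/q$. Hence at most $q$ vectors are added.

At the end of stage $k$,
\[
\dist(P_kZ\beta,\W)^2=\|E\beta\|^2=\|E(N_k^+)^{1/2}N_k^{1/2}\beta\|^2\le\frac\gamma q\,\beta^TN_k\beta .
\]
Later stages only enlarge $\W$.

\emph{Part (b).} Let $J$ range over the dyadic intervals $\{a2^l+1,\dots,(a+1)2^l\}$ contained in $\{1,\dots,n\}$. Each index lies in at most $L$ of them, and each $\{1,\dots,k\}$ is a disjoint union of at most $L$ of them. Write $P_J=\sum_{j\in J}U_jU_j^T$ and $N_J=N_{\max J}$. Let $F_0$ be the matrix with column blocks $P_JZ(N_J^+)^{1/2}$. By \eqref{mono},
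\[
\|F_0\|_F^2=\sum_J\sum_{j\in J}y_j^TN_J^+y_j\le L\gamma .
\]
Let $x_0$ have block $N_J^{1/2}\beta$ for each $J$ in the decomposition of $\{1,\dots,k\}$, and zero blocks elsewhere. Then $F_0x_0=P_kZ\beta$ and $\|x_0\|^2\le L\beta^TN_k\beta$. Take $F=F_0/\sqrt{L\gamma}$ and $x=\sqrt{L\gamma}\,x_0$. \qed

\subsection{Proof of Theorem \ref{query}}

We show by induction that
\begin{equation}\label{inv}
K_j\succ0,\qquad\Tr K_j^{-1}=1,\qquad Q_j\succ0,\qquad\Tr(\Sigma Q_j^{-1})\le\tfrac1{12},
\end{equation}
and that at every step the $a_i$ of the admissible nodes sum to at least $1$. For $j=0$, \eqref{inv} follows from \eqref{Sigma}. Assume it for $j-1$, where $j\le\B\le n$.

\emph{Admissible nodes exist.} Since $K_{j-1}\succeq I$, we have $\bar K\succeq\frac34K_{j-1}$ and $1<\Tr\bar K^{-1}\le\frac43$. Moreover,
\[
\phi:=\Tr\bar K^{-1}-1=\tfrac14\Tr(K_{j-1}^{-1}\bar K^{-1})\le\tfrac14\Tr\bar K^{-2}.
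\]
The current weights satisfy $\sum_iw_iv_iv_i^T=\bar K+(j/4-\nu)I$. Also $\Tr\bar K^{-1}\le(\Tr\bar K^{-1})^2\le\nu\Tr\bar K^{-2}$. Therefore
\[
n\sum_{i:\,w_i>n}v_i^T\bar K^{-2}v_i\le\Tr\bar K^{-1}+\Big(\frac j4-\nu\Big)\Tr\bar K^{-2}\le\frac n4\Tr\bar K^{-2},
\]
and so
\[
\sum_{i:\,w_i\le n}a_i\ge\frac{\frac34\Tr\bar K^{-2}}\phi-\Tr\bar K^{-1}\ge3-\frac43=\frac53 .
\]
If $\Sigma\ne0$, then
\[
\psi:=\Tr[\Sigma(Q_{j-1}^{-1}-\bar Q^{-1})]=12\Tr(\Sigma Q_{j-1}^{-1}\Sigma\bar Q^{-1})\ge12\Tr(\Sigma\bar Q^{-1}\Sigma\bar Q^{-1})>0 .
\]
Thus $a_i'\ge0$ and $\sum_ia_i'\le\frac1{12}+\frac1{12}=\frac16$, which is also true if $\Sigma=0$. The inadmissible nodes with $w_i\le n$ contribute at most $\frac16+\frac12$ to the sum of the $a_i$. The admissible nodes therefore contribute at least $1$.

\emph{Every admissible node preserves \eqref{inv}.} If $i$ is selected, then $K_j=\bar K+v_iv_i^T/a_i\succ0$. Also $Q_j=\bar Q-h_ih_i^T/a_i\succ0$, because $a_i>h_i^T\bar Q^{-1}h_i$. The Sherman--Morrison formula gives
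\begin{align*}
\Tr K_j^{-1}&=\Tr\bar K^{-1}-\frac{v_i^T\bar K^{-2}v_i}{a_i+v_i^T\bar K^{-1}v_i}=\Tr\bar K^{-1}-\phi=1,\\
\Tr(\Sigma Q_j^{-1})&=\Tr(\Sigma\bar Q^{-1})+\frac{h_i^T\bar Q^{-1}\Sigma\bar Q^{-1}h_i}{a_i-h_i^T\bar Q^{-1}h_i}\le\Tr(\Sigma Q_{j-1}^{-1}),
\end{align*}
where the inequality uses $a_i\ge a_i'$. This completes the induction.

\emph{The final weights.} A weight is increased only when it is at most $n$, and then by at most $2n$. Together with $K_\B,Q_\B\succ0$, \eqref{W} and \eqref{Sigma}, this shows that every outcome satisfies
\begin{equation}\label{final}
w_i\le3n,\qquad V^T\Omega V\succeq\frac\B8I,\qquad\sum_iw_ih_ih_i^T\preceq492\,I .
\end{equation}
Given the past, an admissible node $i$ is among the candidates with probability at most $ma_i$. Its expected increment is thus at most $m$, whatever the score. Hence $\E w_i\le m\B$.

\emph{Conclusions.} By \eqref{final}, $MM^T\preceq3n\,V(V^T\Omega V)^{-1}V^T\preceq(24n/\B)I$, which is (a).

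For $g\in\R^n$ put $e=g-P_\W g$. The map $M$ fixes $\W$ and is a contraction for the seminorm $(\sum_iw_ie(i)^2)^{1/2}$. Since $Me\in\W$, \eqref{final} gives
\begin{equation}\label{alias}
\|Mg-g\|^2=\|e\|^2+\|Me\|^2\le\|e\|^2+\frac8\B\sum_iw_ie(i)^2 .
\end{equation}
Taking expectations proves the first inequality in (c). For $k\ge d$ we have the decomposition
\[
P_k\X\beta=P_d\X\beta+P_k(I-P_d)\X\beta,\qquad P_d\X\beta\in\W .
\]
Theorem \ref{compress}(a) and \eqref{W} therefore give $\dist(P_k\X\beta,\W)^2\le\Theta(k,\beta)/q$ for all $k$ and $\beta$. The second inequality in (c) follows by the triangle inequality.

In the same way, Theorem \ref{compress}(b) shows that $g=P_k\X\beta$ lies in $\W+Fx$ for some $x$ with $\|x\|^2\le2L^2\Theta(k,\beta)$. Then $e(i)=h_i^Tx$. By \eqref{Sigma} and \eqref{final}, the right side of \eqref{alias} is at most $(40+8\cdot492)\|x\|^2/\B$. This proves (b). \qed

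\subsection{Proofs of Theorems \ref{main} and \ref{oracle}}

We first state a lemma, then derive both theorems from it, and then prove it. The graph plays no role in the lemma: $(U_j)$ may be any orthonormal basis of $\R^n$, and $\X$ any matrix. Let $\zeta$ be a centered random vector and $s>0$, and consider the conditions
\[
\text{(V)}\quad\E\zeta\zeta^T\preceq s^2I,\qquad\qquad\text{(G)}\quad\E e^{\langle u,\zeta\rangle}\le e^{s^2\|u\|^2/2}\ \text{ for all }u .
\]
For a fixed $g\in\Hs_k$, put $\rho_l=g-\Pi_lg$ and
\[
T(g)=\max_{0\le l\le n}\Big(2|\langle\zeta,\rho_l\rangle|-\tfrac14\|\rho_l\|^2\Big).
\]

\begin{lemma}\label{maximal}
There is an absolute constant $C_0$ such that the following hold, with $L=1+\lfloor\log_2n\rfloor$.
\begin{enumerate}
\item[(i)] Under (V), $\E\max_l\|\Pi_l\zeta\|^2\le s^2L^2\Gamma$.
\item[(ii)] Under (G), $\E\max_l\big(\|\Pi_l\zeta\|^2-C_0s^2\kappa_l\big)_+\le4C_0s^2$.
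\item[(iii)] Under (V), $\E T(g)\le\delta+Cs^2L^2\big(1+\log(1+\|g\|^2/\delta)\big)$ for all $\delta>0$. Under (G), $\E T(g)\le Cs^2$.
\end{enumerate}
\end{lemma}

\paragraph{A basic inequality.}
Let $y=\mu+\zeta$, and let $(\hat k,\hat g)$ minimize $\|y-g'\|^2+\operatorname{pen}(l)$ over all $l$ and $g'\in\Hs_l$. We claim that for every $k$ and every $g\in\Hs_k$,
\begin{equation}\label{basic}
\tfrac12\|\hat g-g\|^2\le4\|\mu-g\|^2+\operatorname{pen}(k)+\max_l\big(4\|\Pi_l\zeta\|^2-\operatorname{pen}(l)\big)+T(g).
\end{equation}
Put $u=\hat g-g$. By minimality,
\[
\|u\|^2\le2\langle\mu-g,u\rangle+2\langle\zeta,u\rangle+\operatorname{pen}(k)-\operatorname{pen}(\hat k).
\]
The first term on the right is at most $4\|\mu-g\|^2+\|u\|^2/4$. For the second, use the orthogonal decomposition $u=\Pi_{\hat k}u-\rho_{\hat k}$:
\[
2\langle\zeta,u\rangle\le4\|\Pi_{\hat k}\zeta\|^2+\tfrac14\|\Pi_{\hat k}u\|^2+\tfrac14\|\rho_{\hat k}\|^2+T(g)=4\|\Pi_{\hat k}\zeta\|^2+\tfrac14\|u\|^2+T(g).
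\]
This proves \eqref{basic}.

Now fix the outcome of the query stage. Then $\tilde Y=M\f+\zeta$ with $\zeta=M\xi$. By Theorem \ref{query}(a), Assumption 2 gives (V) and Assumption 3 gives (G), both with $s^2=24n\sigma^2/\B$.

\paragraph{The estimator $\hat\f_0$.}
Apply \eqref{basic} with $\operatorname{pen}=0$, $\mu=M\f$ and $g=\f\in\Hs_{d_0}$. Under (V), use parts (i) and (iii) of the lemma with $\delta=s^2\ge\sigma^2$. Under (G), use parts (ii) and (iii) and $\kappa_l\le1+p+\log(1+\Gamma)$. In both cases,
\begin{equation}\label{cond0}
\E_Y\|\hat\f_0-\f\|^2\le8\|M\f-\f\|^2+Cs^2\chi_0 .
\end{equation}

\paragraph{The estimator $\hat\f_{1/\B}$.}
Given $\tilde Y$, the estimator \eqref{est} depends on $\X$ only through its column space. We may therefore assume that $\X^T\X=I_p$, which can only decrease $p$ and ensures $p\le n$. We absorb the ridge penalty by placing $p$ artificial frequencies before the real ones. In $\R^p\oplus\R^n$, take the basis consisting of the coordinate vectors of $\R^p$ followed by $U_1,\dots,U_n$, and set
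\[
\X'=\begin{pmatrix}I_p/\sqrt\B\\ \X\end{pmatrix},\quad
\mu'=\begin{pmatrix}0\\M\f\end{pmatrix},\quad
\zeta'=\begin{pmatrix}0\\\zeta\end{pmatrix},\quad
g'=\begin{pmatrix}\beta/\sqrt\B\\\f\end{pmatrix}\in\Hs'_{p+d_0}.
\]
The least squares criterion for $\mu'+\zeta'$ on $\Hs'_{p+k}$ is exactly the criterion in \eqref{est}. All the models $\Hs'_l$ with $l\le p$ give the zero fit, so including them changes nothing. Thus $\hat\f_{1/\B}$ is the second block of an unpenalized minimizer $\hat g'$.

In the enlarged system all ranks are at most $p$, the dimension is at most $2n$, and \eqref{logdet} gives $\Gamma'\le p+p\log(1+\B)$. Furthermore,
\[
\|\mu'-g'\|^2=\|M\f-\f\|^2+\|\X\beta\|^2/\B,\qquad\|g'\|^2\le2\|\X\beta\|^2 .
\]
Apply \eqref{basic} and the lemma. Under (G), note that $\kappa'_l\le C(p+\log\log\B)$. Under (V), take $\delta=\|\X\beta\|^2/\B$ and use $\B\le n$; if $\X\beta=0$, then $T(g')=0$. In both cases,
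\begin{equation}\label{cond1}
\E_Y\|\hat\f_{1/\B}-\f\|^2\le8\|M\f-\f\|^2+C\|\X\beta\|^2/\B+Cs^2\chi_1 .
\end{equation}

\paragraph{End of the proof of Theorem \ref{main}.}
Write $\Theta=\Theta(d_0,\beta)$. Then $\Theta\le p\|\X\beta\|^2$, and $\Theta\le\Gamma^{(d)}b_d$ if $d\le d_0$. By Theorem \ref{query}, the variable $\|M\f-\f\|^2$ has mean at most $Cm\Theta/\B$ and never exceeds $C\Theta\log^2n/\B$. By Markov's inequality, it is at most $Ct\Theta/\B$ with probability at least $1-m/t$. Substituting these three bounds into \eqref{cond0} and \eqref{cond1} proves all the claims. \qed

\paragraph{Proof of Theorem \ref{oracle}.}
The penalty is $\operatorname{pen}(l)=4C_0s^2\kappa_l$. For $g=P_k\X\beta$, inequality \eqref{basic} and parts (ii) and (iii) of the lemma give
\[
\E_Y\|\hat\f_{\rm pen}-g\|^2\le8\|M\f-g\|^2+Cs^2\kappa_k .
\]
The triangle inequality and Theorem \ref{query}(c) yield the first claim. For the second,
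\[
\E_Y\|\Pi_d\tilde Y-\f\|^2\le\dist(\f,\Hs_d)^2+\|M\f-\f\|^2+s^2r_d,
\]
and Theorem \ref{query}(c) applies because $\Hs_d\subset\W$. \qed

\paragraph{Proof of Lemma \ref{maximal}.}
\emph{Part (i).} Apply Theorem \ref{compress}(b) with $Z=\X$ and $N_l=G_l$, and call the resulting matrix $F_*$. Every unit vector of every $\Hs_l$ equals $F_*x$ with $\|x\|^2\le L^2\Gamma$. Hence $\max_l\|\Pi_l\zeta\|^2\le L^2\Gamma\|F_*^T\zeta\|^2$, and $\E\|F_*^T\zeta\|^2\le s^2$.

\emph{Part (ii).} We first show that $\Gamma_k$ controls the motion of the spaces $\Hs_k$. Let $l\le k$. From $\Pi_k=P_k\X G_k^+\X^TP_k$ and \eqref{mono},
\[
\Tr(\Pi_k\Pi_l)=\Tr(G_k^+G_l)=r_k-\sum_{l<j\le k}z_j^TG_k^+z_j\ge r_k-(\Gamma_k-\Gamma_l).
\]
Since $r_l\le r_k$, it follows that
\begin{equation}\label{holder}
\|\Pi_k-\Pi_l\|_F^2\le2(\Gamma_k-\Gamma_l).
\end{equation}

Under (G), the inequality of \cite{HKZ} states that for every matrix $A$ and every $x>0$, with probability at least $1-e^{-x}$,
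\begin{equation}\label{hkz}
\|A\zeta\|^2\le s^2\big(\|A\|_F^2+2\|A^TA\|_F\sqrt x+2\|A\|^2x\big)\le s^2\big(\|A\|_F+\|A\|\sqrt{2x}\big)^2 .
\end{equation}
For $j\ge0$, let $\pi_j(k)$ be the smallest $l$ with $\lfloor2^j\Gamma_l\rfloor=\lfloor2^j\Gamma_k\rfloor$. Put
\[
A_{0,k}=\Pi_{\pi_0(k)},\qquad A_{j,k}=\Pi_{\pi_j(k)}-\Pi_{\pi_{j-1}(k)}\quad(j\ge1).
\]
By \eqref{holder}, $\|A_{j,k}\|_F\le2^{1-j/2}$ for $j\ge1$, and $\Pi_k=\sum_jA_{j,k}$ with finitely many nonzero terms. Also $\|A_{0,k}\|_F^2\le r_k$.

As $k$ ranges over the indices with $\lfloor\Gamma_k\rfloor=a$, the matrix $A_{j,k}$ takes at most $2^j$ values. Apply \eqref{hkz} to each of them with $x+2\log(1+a)+2j$ in place of $x$, and apply it to $\Pi_d$ with $x$ itself. The total failure probability is at most
\[
e^{-x}\Big(1+\sum_{a\ge0}(1+a)^{-2}\sum_{j\ge0}(2e^{-2})^j\Big)\le4e^{-x}.
\]
Outside this event, with $x_k=x+2\log(1+\Gamma_k)$, every $k$ satisfies
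\[
\frac{\|\Pi_k\zeta\|}s\le\sqrt{r_k}+\sqrt{2x_k}+\sum_{j\ge1}2^{1-j/2}\big(1+\sqrt{2x_k+4j}\big)\le C\big(1+\sqrt{r_k}+\sqrt{x_k}\big),
\]
and $\|\Pi_d\zeta\|\le s(\sqrt{r_d}+\sqrt{2x})$. Thus, for an absolute $C_0$, we have $\|\Pi_k\zeta\|^2\le C_0s^2(\kappa_k+x)$ for all $k$ with probability at least $1-4e^{-x}$. Integrating over $x$ proves (ii).

\emph{Part (iii).} Although the spaces $\Hs_l$ are not nested, the residuals $\rho_l$ have orthogonal increments on each side of $k$. To see this, write $g=P_k\X\beta$.
\begin{itemize}
\item For $l\le k$, we have $P_lg\in\Hs_l$ and $\Pi_l=\Pi_lP_l$. Hence $\rho_l=(P_k-P_l)g$.
\item For $l\ge k$, we have $\rho_l=(P_l-\Pi_l)g$. The matrix $P_l-\Pi_l$ is the projection onto $\operatorname{range}(P_l)\cap\ker\X^T$, and these spaces increase with $l$.
\end{itemize}
So both $(\rho_k,\rho_{k-1},\dots,\rho_0)$ and $(\rho_k,\rho_{k+1},\dots,\rho_n)$ start at $0$, have orthogonal increments, and have norms at most $\|g\|$. The maximum defining $T(g)$ is nonnegative on each sequence, so it suffices to bound the two maxima and add them.

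Fix one sequence, with last term $\rho_*$, and fix $\delta>0$. Adjoin a unit vector $e_0$ orthogonal to $\R^n$. Choose an orthonormal basis of $\R^{n+1}$ that begins with $e_0$, followed by the normalized nonzero increments in order. Take the single covariate $\sqrt\delta\,e_0+\rho_*$. For each term $\rho$ of the sequence, the line through $\sqrt\delta\,e_0+\rho$ is a model space of this system. The squared projection of $\zeta$ onto it is
\[
D(\rho)=\frac{\langle\zeta,\rho\rangle^2}{\delta+\|\rho\|^2},
\]
and by \eqref{logdet} its value of $\Gamma_l$ is at most $1+\log(1+\|\rho\|^2/\delta)$. By the arithmetic--geometric mean inequality,
\begin{equation}\label{amgm}
2|\langle\zeta,\rho\rangle|-\tfrac14\|\rho\|^2\le\tfrac18\delta+8D(\rho)-\tfrac18\|\rho\|^2 .
\end{equation}
Under (V), part (i) in dimension $n+1$ bounds $\E\max_\rho D(\rho)$ and gives the claim.

Under (G), the index $\kappa(\rho)$ of this line is at most $3+\|\rho\|^2/\delta$. Take $\delta=64C_0s^2$. Then the right side of \eqref{amgm} is at most $32C_0s^2+8\big(D(\rho)-C_0s^2\kappa(\rho)\big)_+$, and part (ii) gives the claim. \qed

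\subsection{Proof of Theorem \ref{lower}}

For (a) and (b) it suffices to obtain each of the three summands, truncated at $R^2$, on some instance. We then choose the instance with the largest summand. Every cutoff used below falls between distinct eigenvalues, so it corresponds to a frequency threshold as in \cite{WY}.

\paragraph{The terms $\gamma R^2/\B$ and $pR^2/\B$.}
Take the complete graph with unit weights, except that the edge $\{2j-1,2j\}$ has weight $j+2$ for $1\le j\le n/2$. Both ends of this edge have degree $n+j$. The vector $u_j=(e_{2j-1}-e_{2j})/\sqrt2$ is an eigenvector of $\mathcal L$ with eigenvalue $1+\frac{j+2}{n+j}$, which increases strictly with $j$.

The orthogonal complement of the $u_j$ consists of the vectors that are constant on each pair. On it, the adjacency matrix acts as $\mathbf 1\mathbf 1^T$ plus multiplication by $j$ on the $j$th pair, so it is positive definite. The degree matrix preserves this subspace. Hence the other eigenvalues of $\mathcal L$ are below $1$, and $U_{n/2+j}=\pm u_j$.

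Let $J=\lceil2\B/p\rceil$, so that $2\B\le pJ\le3\B\le n/2$. For positive numbers $x_1,\dots,x_J$, take the covariates
\[
X_i=\sum_{l=1}^Jx_l\,u_{(i-1)J+l},\qquad1\le i\le p .
\]
For any offline method, there is a pair $j=(i-1)J+l\le pJ$ that $\mathcal S$ misses with probability at least $1/2$. The signals $\f_0=\alpha P_{n/2+j-1}X_i$ and $\f_1=\alpha P_{n/2+j}X_i$ differ only on this pair. When it is missed, the observations have the same law under both signals. So one of them has risk at least
\[
\tfrac12\cdot\tfrac14\|\f_1-\f_0\|^2=\alpha^2x_l^2/8 .
\]

For (b), take $x_l=J^{-1/2}$ and $\alpha=R$. Then $\|\X\beta\|=R$, and the risk is at least $pR^2/(24\B)$.

For (a), let $\theta=\gamma/(4\B)$, and choose the $x_l$ so that $x_1^2+\dots+x_l^2=(1-\theta)^{-l}$ for $l\ge1$. The ratio $x_l^2/(x_1^2+\dots+x_l^2)$ is $1$ for $l=1$ and $\theta$ for $l\ge2$. All $G_k$ are diagonal, so
\[
\Gamma=p\big(1+(J-1)\theta\big)\le p+\gamma/2\le\gamma .
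\]
Choose $\alpha$ with $\|\f_1\|=R$. Then $\alpha^2x_l^2\ge\theta R^2$, and the risk is at least $\gamma R^2/(32\B)$. In this example $\Gamma^{(d)}=\Gamma$ and $b_d=\|\f\|^2$ for every $d\le n/2$, so the last term of \eqref{rel} is needed for these $d$ as well.

\paragraph{A graph with flat eigenvectors.}
For the rest of the proof, take the hypercube on $n$ nodes with weight $2^l$ on the edges in direction $l$. Its eigenvectors are the Walsh functions, so $|U_j(i)|=n^{-1/2}$ for all $i,j$. Its eigenvalues are proportional to subset sums of the weights, so they are distinct. For any offline method, the Kullback--Leibler divergence between the laws of the observations under $\f$ and $\f'$ is at most
\begin{equation}\label{kl}
\B\,\|\f-\f'\|_\infty^2/(2\sigma^2).
\end{equation}

\paragraph{The term $pn\sigma^2/\B$.}
Take $\X=(U_1,\dots,U_p)$, so that $\Gamma=p$. Consider the signals $\f=\X\beta$ with $\beta\in\{-\alpha,\alpha\}^p$, where $\alpha^2=\min\{R^2/p,\ n\sigma^2/(4\B)\}$. By \eqref{kl}, changing one sign gives divergence at most $1/2$, and hence total variation distance at most $1/2$. Assouad's lemma \cite[Chapter 2]{Tsy} shows that any estimator gets at least $p/4$ signs wrong on average. The risk is therefore at least $p\alpha^2/4$.

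\paragraph{The logarithmic terms.}
Let $4\le J\le n$. Take $X_1=\sum_{j\le J}2^jU_j$ and let the other covariates be zero, so that $\Gamma\le J$. For $1\le k\le J$, put
\[
\f_k=\alpha\,\frac{P_kX_1}{\|P_kX_1\|},\qquad\alpha^2=\min\Big\{R^2,\frac{n\sigma^2\log J}{8\B}\Big\}.
\]
Then $\|\f_k\|=\alpha$ and $\|\f_k\|_\infty\le2\alpha/\sqrt n$. For $l<k$, the coefficient of $U_k$ shows that $\|\f_k-\f_l\|^2\ge3\alpha^2/4$.

By \eqref{kl}, each divergence from the zero signal is at most $\frac14\log J$. By Fano's inequality \cite[Chapter 2]{Tsy}, any test for $k$ errs with average probability at least $1-(\frac14\log J+\log2)/\log J\ge\frac14$. So the largest risk is at least $3\alpha^2/64$.

For (a), take $J=\lfloor\gamma\rfloor$. For (b), take $J=\lfloor\frac18\log_2\B\rfloor$. In that case the coefficient vector of each $\f_k$ satisfies
\[
\|\X\beta\|^2\le4^J\alpha^2\le16^Jn\sigma^2/\B\le n\sigma^2/\sqrt\B\le R^2 .
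\]
If the chosen $J$ is smaller than $4$, the logarithmic term is at most a constant multiple of $pn\sigma^2/\B$, which we have already obtained. This proves (a) and (b).

\paragraph{Linear estimators.}
Let $R^2=n\sigma^2$ and $J=\lceil\sqrt{\B/p}\rceil\le2\sqrt{\B/p}$, so that $pJ\le n$. Take $X_i=J^{-1/2}\sum_{l\le J}U_{(i-1)J+l}$ for $1\le i\le p$. A linear method has the form $\hat\f=\Psi Y$, where the random matrix $\Psi$ is independent of the responses and its columns vanish outside $\mathcal S$. Its risk equals
\[
\E\|(\Psi-I)\f\|^2+\sigma^2\,\E\|\Psi\|_F^2 .
\]
Let $\mathcal R$ be the largest risk over the class. If $\mathcal R\ge R^2/(16J)$, then (c) holds, so suppose otherwise.

For $j\le pJ$, the vector $RU_j/\sqrt J$ is the difference of two signals in the class. Hence
\[
\E\|(\Psi-I)U_j\|^2\le4J\mathcal R/R^2\le\tfrac14,
\]
and so $\E\langle\Psi^TU_j,U_j\rangle\ge\frac12$. The vector $\Psi^TU_j$ is supported on $\mathcal S$, so $\langle\Psi^TU_j,U_j\rangle\le\sqrt{\B/n}\,\|\Psi^TU_j\|$. Therefore $\E\|\Psi^TU_j\|^2\ge n/(4\B)$. Summing over $j\le pJ$ gives
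\[
\mathcal R\ge\sigma^2\,\E\|\Psi\|_F^2\ge\frac{pJ\,n\sigma^2}{4\B}\ge\frac14\,n\sigma^2\sqrt{p/\B},
\]
which proves (c). \qed

\end{document}
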